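# On set optimization problems with freely rotating values: only balls are reducible to multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the set less order relation and the natural ordering cone, set optimization problems whose values are Euclidean balls in $\mathbb R^m$ are known to be equivalent to multiobjective problems with $2m$ objectives. We ask whether any other shape admits such a reduction if it may be moved and rotated freely. We answer this for $m\ge2$, for every pointed polyhedral ordering cone with nonempty interior, and for every family of nonempty compact sets which is invariant under rigid motions. The objectives may be arbitrary real functions of the image set. If the cone has $k$ facets, the least number of objectives is $k$, $2k$, or infinite. It is finite exactly when the convex hull of every member is a ball. Otherwise at least $c\,\varepsilon^{-1/2}$ objectives are needed to compare the sets up to a tolerance $\varepsilon$. This exponent is attained in every dimension.

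**Key Words:** Set optimization, Set less order relation, Vectorization, Order dimension, Characterization of balls

**Mathematics subject classifications:** 06A07, 49J53, 52A20, 90C29

## 1 Introduction

In set optimization with the set approach, feasible points are compared through their image sets. Such comparisons are expensive, so it is useful to know when finitely many real objectives can replace them. Eichfelder and Gerlach [3] found such replacements for translates of a fixed set, for certain multiples of a fixed set, for boxes, and for Euclidean balls. Their result on balls stands out. Although balls are not polyhedral, $2m$ objectives describe the set less order relation with respect to $\mathbb R^m_+$ exactly.

Balls form a family which is closed under all rigid motions. Families of this kind arise when a decision determines the orientation of a set of outcomes as well as its position. This leads to our question: *which shapes, apart from balls, can be moved and rotated freely without losing reducibility?*

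Earlier work mainly constructs reductions. Jahn [7] characterized the set relations for convex sets by infinitely many linear scalarizations, and Eichfelder and Rocktäschel [6] obtained approximations from finitely many of them. Eichfelder, Quintana, and Rocktäschel [5] treated nonconvex values by introducing additional variables. These two schemes, and problem classes for which they are exact, are studied in [4]. The failure of a particular scheme, however, does not exclude other objectives. Karzand [8] determines least numbers of linear scores for vectors ordered by a polyhedral cone. For arbitrary objectives the relevant notion is the order dimension of Dushnik and Miller [2]. Reducibility to vector dominance in this sense was studied for containment of geometric figures by Santoro, Sidney, Sidney, and Urrutia [9].

We show that a motion invariant family of compact sets is reducible for the set less order relation only if the convex hull of each member is a ball. For the l-less and u-less order relations the radii must also coincide. We assume $m\ge2$ and a pointed polyhedral cone with nonempty interior, but no convexity or regularity of the sets and no continuity of the objectives. There is also a gap. If the cone has $k$ facets, then either at most $2k$ objectives give an exact reduction, or the number needed for tolerance $\varepsilon$ grows at least like $\varepsilon^{-1/2}$. Moreover, the number $2m$ in [3, Theorem 3.22] is optimal.

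Section 2 contains the definitions and the combinatorial obstruction which we use. In Section 3 we prove the classification, Theorem 3.8, and show that its exponent is sharp. Consequences for test instances are given in Section 4.

## 2 Basics of set optimization and reductions

Throughout, $m\ge 2$ and
$$C=\{y\in\mathbb R^m\mid \langle \ell^i,y\rangle\ge0,\ i=1,\dots,k\}$$
is a pointed cone with nonempty interior, where $\ell^1,\dots,\ell^k$ are the inner unit normals of its $k$ facets. We denote the dual cone by $C^*$ and fix $e\in\operatorname{int}C$. The closed Euclidean ball with center $0$ and radius $r\ge0$ is $\mathcal B(r)$. Inequalities between vectors are meant componentwise.

For nonempty compact sets $A,B\subset\mathbb R^m$, the l-less and u-less order relations are
$$A\preccurlyeq^l B:\Leftrightarrow B\subset A+C,\qquad A\preccurlyeq^u B:\Leftrightarrow A\subset B-C.$$
The set less order relation $A\preccurlyeq^sB$ means that both hold. The symbol $\star$ stands for one of $l,u,s$. Note that
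$$A\preccurlyeq^uB\ \Leftrightarrow\ -B\preccurlyeq^l-A. \tag{1}$$
A point $\bar x\in S$ is a minimal solution of $\min_{x\in S}F(x)$ if $F(x)\preccurlyeq^\star F(\bar x)$ with $x\in S$ implies $F(\bar x)\preccurlyeq^\star F(x)$.

We abbreviate $\min_{a\in A}\langle\ell,a\rangle$ by $\min_A\ell$, and likewise for maxima. Two known results will be used.

**Theorem 2.1.** [7, Theorem 2.1] *Let $A,B$ be nonempty and compact. If $A\preccurlyeq^lB$, then $\min_A\ell\le\min_B\ell$ for all $\ell\in C^*$, and the converse holds for convex $A$. If $A\preccurlyeq^uB$, then $\max_A\ell\le\max_B\ell$ for all $\ell\in C^*$.*

**Lemma 2.2.** [3, Lemmas 3.2, 3.18, 3.19] *For $A=y^1+\mathcal B(r_1)$ and $B=y^2+\mathcal B(r_2)$ we have*
$$\begin{aligned}
A\preccurlyeq^lB&\ \Leftrightarrow\ \langle\ell,y^2-y^1\rangle\ge r_2-r_1\ \text{ for all unit vectors }\ell\in C^*,\\
A\preccurlyeq^sB&\ \Leftrightarrow\ \langle\ell^i,y^2-y^1\rangle\ge|r_2-r_1|\ \text{ for } i=1,\dots,k.
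\end{aligned}$$
*If $r_1=r_2$, all three relations are equivalent to $y^2-y^1\in C$.*

A *family* $\mathcal A$ is always a nonempty family of nonempty compact sets. We write $\mathcal A_R$ for the collection of its members contained in $\mathcal B(R)$. The family is *motion invariant* if $QA+y\in\mathcal A$ for all $A\in\mathcal A$, $Q\in SO(m)$, and $y\in\mathbb R^m$. The smallest such family containing $H$ is denoted by $\mathcal M(H)$.

**Definition 2.3.** Let $\varepsilon\ge0$. A map $v\colon\mathcal A\to\mathbb R^N$ is an *$\varepsilon$-reduction* of $\preccurlyeq^\star$ if for all $A,B\in\mathcal A$
$$A+\varepsilon e\preccurlyeq^\star B\ \Rightarrow\ v(A)\le v(B)\qquad\text{and}\qquad v(A)\le v(B)\ \Rightarrow\ A\preccurlyeq^\star B+\varepsilon e .$$
We denote by $N^\star(\mathcal A,\varepsilon)$ the least $N\ge1$ for which such a map exists, with value $\infty$ if there is none.

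A $0$-reduction turns every problem with values in $\mathcal A$ into the equivalent multiobjective problem $\min_{x\in S}v(F(x))$. The reduction of ball-valued problems in [3] is of this type. The definition covers neither additional variables, as in [5], nor nonpolyhedral ordering cones in $\mathbb R^N$.

Our obstruction is the standard example of [2], equipped with a margin. Pairs $(A_1,B_1),\dots,(A_n,B_n)$ form an *$n$-crown with margin $\varepsilon>0$* if
$$A_i+\varepsilon e\preccurlyeq^\star B_j\ \text{ for } i\ne j,\qquad A_i\not\preccurlyeq^\star B_i+\varepsilon e\ \text{ for all } i.$$

**Lemma 2.4.** *Let $\mathcal A$ contain an $n$-crown with margin $\varepsilon$, where $n\ge2$.*

*(i) We have $N^\star(\mathcal A,\varepsilon')\ge n$ for $0\le\varepsilon'\le\varepsilon$.*

*(ii) For every $v\colon\mathcal A\to\mathbb R^N$ with $N<n$, there is a two-element subfamily of the crown whose minimal elements differ from those which are efficient for $v$.*

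*Proof.* Let $N<n$ and suppose $v(A_i)\le v(B_j)$ for $i\ne j$. Then $v(A_i)\le v(B_i)$ for some $i$. Otherwise two indices $i\neq j$ would violate this inequality in the same component $q$, and
$$v_q(A_i)>v_q(B_i)\ge v_q(A_j)>v_q(B_j)\ge v_q(A_i).$$
This proves (i).

If (ii) fails, then strict domination on the crown is equivalent to $v(A)\lneq v(B)$. In particular $v(A_i)\lneq v(B_j)$ for $i\ne j$, and the index found above must satisfy $v(A_i)=v(B_i)$. For $j\ne i$ we get $v(A_j)\lneq v(B_i)=v(A_i)\lneq v(B_j)$, a contradiction. □

All our lower bounds come from crowns. By (ii), the bounds for exact reductions therefore also hold for maps which are only required to preserve the solutions of problems with two feasible points.

We call $\mathcal A$ *rich* for $\preccurlyeq^\star$ if there are $R,\gamma>0$ such that, for every $n$, the family $\mathcal A_R$ contains an $n$-crown with margin $\gamma/n^2$. This property does not depend on $e$, since each interior point of $C$ dominates a positive multiple of any other.

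## 3 Reducibility of motion invariant families

We call a nonempty compact set *round* if its convex hull is a ball, possibly of radius zero. A round set $A$ contains the boundary sphere of this ball. Considering chords parallel to $e$ gives $A\pm C=\operatorname{conv}A\pm C$. Hence none of the three relations distinguishes $A$ from its convex hull.

The main task is to show that $\mathcal M(H)$ is rich if $H$ is not round. We do this first in the plane. In Subsections 3.1 to 3.3 let $m=2$ and, after a rotation of coordinates,
$$C=\{y\mid y_2\ge\kappa|y_1|\}\ \text{ with }\kappa>0,\qquad e=(0,1).$$

### 3.1 Crowns of translates

For a nonempty compact set $A$, the set $A+C$ is the epigraph of
$$f_A(x):=\min_{a\in A}\,(a_2+\kappa|x-a_1|).$$
Define
$$\Phi^l_{A,B}(x):=\max_{b\in B}\,(f_A(b_1+x)-b_2),\qquad \Phi^u_{A,B}:=\Phi^l_{-B,-A},\qquad \Phi^s_{A,B}:=\max\{\Phi^l_{A,B},\Phi^u_{A,B}\}.$$
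These functions are $\kappa$-Lipschitz and depend continuously on $A,B$ in the Hausdorff metric. For $a,b\in\mathbb R^2$ and $\varepsilon\in\mathbb R$ we have
$$A+a+\varepsilon e\preccurlyeq^\star B+b\ \Leftrightarrow\ b_2-a_2-\Phi^\star_{A,B}(b_1-a_1)\ge\varepsilon. \tag{2}$$
We call the left side of the last inequality the *clearance* of $(A+a,B+b)$. To obtain a crown with margin $\varepsilon$, it suffices that $(A_i,B_j)$ has clearance at least $\varepsilon$ for $i\ne j$ and clearance $-2\varepsilon$ for $i=j$.

**Lemma 3.1.** *If $\Phi:=\Phi^\star_{A,B}$ is not convex, then the family of translates of $A$ and $B$ is rich for $\preccurlyeq^\star$.*

*Proof.* There are a compact interval and an affine function $\lambda$ such that $\Phi-\lambda$ vanishes at the endpoints and is positive somewhere between them. For small $\eta>0$, the function $\Phi(x)-\lambda(x)+\eta x^2$ has an interior maximizer $\bar x$ on this interval. Hence there are $p\in\mathbb R$ and $\tau>0$ with
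$$\Phi(\bar x+t)\le\Phi(\bar x)+pt-\eta t^2\quad\text{for }|t|\le\tau .$$
Put $t_i:=i\tau/n$, $\varepsilon:=\eta\tau^2/(3n^2)$, and
$$A_i:=A+(t_i,pt_i),\qquad B_j:=B+(\bar x+t_j,\ \Phi(\bar x)+pt_j-2\varepsilon).$$
The clearance is $-2\varepsilon$ for $i=j$. For $i\neq j$ it is at least $\eta(t_j-t_i)^2-2\varepsilon\ge\varepsilon$. All sets are bounded independently of $n$. □

For a $\kappa$-Lipschitz function $\Phi$, let $\Sigma(\Phi)\subset[-\kappa,\kappa]$ be the set of all $p$ for which there are $K\in\mathbb N$ and $x\in[-K,K]$ with
$$\Phi(x+t)\le\Phi(x)+pt+Kt^2\quad\text{for all }t\in\mathbb R. \tag{3}$$
By the Lipschitz property it suffices to check (3) for small $|t|$ and then to enlarge $K$.

**Lemma 3.2.** *Let $A$ be nonempty and compact, and let $\mathcal D$ be a uniformly bounded family. If $\bigcup_{B\in\mathcal D}\Sigma(\Phi^\star_{A,B})$ has positive outer measure, then the family of translates of $A$ and of the members of $\mathcal D$ is rich for $\preccurlyeq^\star$.*

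*Proof.* There are $K$ and $\mu>0$ such that the slopes obtained with this fixed $K$ have outer measure greater than $\mu$. They cannot be covered by $n$ intervals of length $\mu/n$. So they include $p_1,\dots,p_n$ with mutual distances at least $\mu/(2n)$.

Choose $D_j\in\mathcal D$ and $x_j\in[-K,K]$ such that (3) holds for $\Phi_j:=\Phi^\star_{A,D_j}$, $x_j$, and $p_j$. Put $t_j:=-p_j/(4K)$, $\varepsilon:=\mu^2/(192Kn^2)$, and
$$A_i:=A+(t_i,-2Kt_i^2),\qquad B_j:=D_j+(x_j+t_j,\ \Phi_j(x_j)-2Kt_j^2-2\varepsilon).$$
For $i=j$ the clearance is $-2\varepsilon$. For $i\ne j$ it is, by (3), at least
$$2K(t_i^2-t_j^2)+4Kt_j(t_j-t_i)-K(t_j-t_i)^2-2\varepsilon=K(t_j-t_i)^2-2\varepsilon\ge\varepsilon .$$
Again all sets are bounded independently of $n$. □

### 3.2 Generic rotations

Let $Q_\varphi$ be the rotation by the angle $\varphi$ and put $H_\varphi:=Q_\varphi H$. If $\mathcal M(H)$ is not rich, Lemma 3.2 confines the relevant slopes to null sets. We show that, for almost all rotations, this leaves only the slopes $\pm\kappa$.

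A *local edge* of $A$ is a segment $[a,a']$ with distinct endpoints in $A$ which has a neighborhood $U$ such that $A\cap U$ lies in one closed half-plane bounded by the line through $a,a'$. We call $T\subset\mathbb R$ *negligible for $A$* if

(a) no local edge of $A$ has its slope in $T$, and

(b) the set of all $x$ at which $f_A'(x)$ exists and belongs to $T\cap(-\kappa,\kappa)$ is a null set.

**Lemma 3.3.** *For every nonempty compact $H\subset\mathbb R^2$ there is a finite Borel measure $\nu$ on $[0,\pi)$ such that, for all $\varphi$ and all Borel sets $T\subset\mathbb R$,*
$$\nu(\{\vartheta\mid\tan(\vartheta+\varphi)\in T\})=0\ \Rightarrow\ T\text{ is negligible for }H_\varphi .$$

*Proof.* Each local edge of $H$ is contained in a convex polygon $P\subset U$ with rational vertices. It then lies in $\operatorname{conv}(H\cap P)$ and on a supporting line of this set. Only countably many supporting lines meet a compact convex planar set in more than one point. Thus the local edges of $H$ have countably many directions. We give $\nu$ an atom at each of them, which ensures (a).

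Let $C':=\{y\mid y_2\ge2\kappa|y_1|\}$. For $q\in\mathbb Q$, the boundary $G_q$ of $H+Q_qC'$ is a rotated Lipschitz graph. Take a finite measure on $G_q$ with the same null sets as arc length, and let $\nu_q$ be its image under the almost everywhere defined tangent direction. We add all $\nu_q$ to $\nu$, with positive weights which keep the total mass finite.

Given $\varphi$, choose $q$ with $Q_{\varphi+q}C'\subset C$, and write $f:=f_{H_\varphi}$. Suppose that $f'(x)$ exists and $|f'(x)|<\kappa$. A minimizer $a$ in the definition of $f(x)$ has $a_1=x$, since otherwise a majorant of slope $\pm\kappa$ would touch $f$ at $x$. Therefore
$$(x,f(x))\in H_\varphi\subset H_\varphi+Q_{\varphi+q}C'\subset H_\varphi+C.$$
As $(x,f(x))$ is a boundary point of the last set, it belongs to $Q_\varphi G_q$.

The graph of $f$ and the curve $Q_\varphi G_q$ have the same tangent at every nonisolated common point at which both tangents exist. Hence, up to a set of length zero, the points $(x,f(x))$ with $f'(x)\in T\cap(-\kappa,\kappa)$ are points of $Q_\varphi G_q$ with tangent slope in $T$. By the hypothesis and the choice of $\nu_q$, these points have length zero. This proves (b). □

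The next proof uses the exchange argument known from optimal transport on the line with a convex cost, cf. [10, Chapter 2].

**Lemma 3.4.** *Let $T$ be negligible for $A$ and for $B$, and let $\Phi\colon\mathbb R\to\mathbb R$ be convex with $\Phi\ge\Phi^l_{A,B}$. Then*
$$X:=\{x\mid\Phi(x)=\Phi^l_{A,B}(x),\ \Phi'(x)\text{ exists and lies in }T\cap(-\kappa,\kappa)\}$$
*is a null set.*

*Proof.* Since $B+C+(x,\Phi(x))\subset A+C$ for all $x$, we have
$$f_A(z)-f_B(y)\le\Phi(z-y)\quad\text{for all }y,z\in\mathbb R. \tag{4}$$
For each $x\in X$ choose a maximizer $b\in B$ in the definition of $\Phi^l_{A,B}(x)$, and put $y:=b_1$ and $z:=y+x$. Since $b_2\ge f_B(y)$, equality holds in (4) and $b=(y,f_B(y))$. Let $\Gamma$ be the set of pairs $(y,z)$ chosen in this way.

*Both coordinate projections of $\Gamma$ are null sets.* By (4), the function $t\mapsto f_B(t)+\Phi(z-t)$ is minimal at $y$. So either $f_B$ is not differentiable at $y$, or $f_B'(y)=\Phi'(x)$. By (b) and the Lipschitz property, such $y$ form a null set. The same argument applies to $z$ and $f_A$.

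*There are no $(y,z),(y',z')\in\Gamma$ with $y<y'$ and $z>z'$.* Suppose otherwise, and put $x:=z-y$, $x':=z'-y'$, and $\delta:=z-z'>0$. By (4),
$$\Phi(x)+\Phi(x')=\big(f_A(z)-f_B(y')\big)+\big(f_A(z')-f_B(y)\big)\le\Phi(z-y')+\Phi(z'-y).$$
The last two arguments lie in $(x',x)$ and have the sum $x+x'$. By convexity, equality holds and $\Phi$ is affine on $[x',x]$, with slope $p=\Phi'(x)\in T$. In particular (4) is an equality at $(y',z)$.

Let $\lambda(t):=f_B(y)+p(t-y)$. For $t\in[y,y'+\delta]$ we get
$$f_B(t)\ge f_A(z)-\Phi(z-t)=\lambda(t),$$
with equality at $y$ and at $y'$. For $t\in[y-\delta,y']$ we get
$$f_B(t)\ge f_A(z')-\Phi(z'-t)=f_B(y')+p(t-y')=\lambda(t).$$
Thus the points $(y,f_B(y))$ and $(y',f_B(y'))$ of $B$ span a local edge with slope $p$. This contradicts (a).

Now cover the two projections of $\Gamma$ by open sets $U$ and $V$, each of measure less than a given $\eta>0$. For components $I$ of $U$ and $J$ of $V$, let $d_1(I,J)$ and $d_2(I,J)$ be the diameters of the two projections of $\Gamma\cap(I\times J)$, with value zero if this set is empty.

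For fixed $I$ and different $J$, the convex hulls of the first projections have disjoint interiors, by the monotonicity just proved. Hence $\sum_{I,J} d_1(I,J)\le\eta$, and in the same way $\sum_{I,J} d_2(I,J)\le\eta$. The differences $z-y$ from $\Gamma\cap(I\times J)$ lie in an interval of length $d_1(I,J)+d_2(I,J)$. So $X$ has outer measure at most $2\eta$. □

We now derive a condition on the support function. Let $\omega(\theta):=(\cos\theta,\sin\theta)$ and
$$h(\theta):=\max_H\omega(\theta),\qquad w(\theta):=\frac{h(\theta)+h(\theta+\pi)}2,\qquad o(\theta):=\frac{h(\theta)-h(\theta+\pi)}2 .$$
For $\xi,\eta\in\mathbb R$ put
$$g_{\xi,\eta}(t):=o(\xi+t)-o(\eta+t)+|w(\xi+t)-w(\eta+t)|.$$
Let $\alpha\in(0,\pi)$ be the opening angle of $C^*$.

**Lemma 3.5.** *If $\mathcal M(H)$ is not rich for $\preccurlyeq^s$, then*
$$g_{\xi,\eta}(t)\sin\alpha\le g_{\xi,\eta}(0)\sin(\alpha-t)+g_{\xi,\eta}(\alpha)\sin t\quad\text{for all }\xi,\eta\in\mathbb R,\ t\in[0,\alpha]. \tag{5}$$

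*Proof.* Write $\Phi_{\varphi,\psi}:=\Phi^s_{H_\varphi,H_\psi}$ and $T(\varphi):=\bigcup_\psi\Sigma(\Phi_{\varphi,\psi})$. By Lemmas 3.1 and 3.2, each $\Phi_{\varphi,\psi}$ is convex and each $T(\varphi)$ is a null set. For fixed $K$, the tuples $(\varphi,\psi,x,p)$ which satisfy $|x|\le K$ and (3) form a compact set, with angles taken modulo $2\pi$. Thus $\{(\varphi,p)\mid p\in T(\varphi)\}$ is a Borel set.

For fixed $\varphi$ and $\vartheta$, the set of all $\psi$ with $\tan(\vartheta+\psi)\in T(\varphi)$ is null. By Fubini's theorem, and by the same argument with $\psi$ fixed, almost every pair $(\varphi,\psi)$ satisfies
$$\nu(\{\vartheta\mid\tan(\vartheta+\psi)\in T(\varphi)\})=\nu(\{\vartheta\mid\tan(\vartheta+\varphi)\in T(\psi+\pi)\})=0 .$$
Fix such a pair and put $A:=H_\varphi$, $B:=H_\psi$, $\Phi:=\Phi_{\varphi,\psi}$, and $T:=T(\varphi)\cap T(\psi+\pi)$. By Lemma 3.3, $T$ is negligible for $\pm A$ and $\pm B$. Since $\Phi_{\varphi,\psi}=\Phi_{\psi+\pi,\varphi+\pi}$, we have $\Sigma(\Phi)\subset T$.

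A convex function has a second order expansion almost everywhere, so $\Phi'(x)\in\Sigma(\Phi)\subset T$ for almost all $x$. Lemma 3.4, applied to $(A,B)$ and to $(-B,-A)$, now gives $|\Phi'|=\kappa$ almost everywhere.

Let $\ell^\pm:=(\mp\kappa,1)$ and
$$G(\ell):=\max\{\min\nolimits_A\ell-\min\nolimits_B\ell,\ \max\nolimits_A\ell-\max\nolimits_B\ell\}.$$
The definitions give $\Phi(x)=\pm\kappa x+G(\ell^\pm)$ when $\pm x$ is large. Since $\Phi$ is convex with slopes $\pm\kappa$, it is the maximum of these two affine functions. The vertex $d$ of its graph satisfies $\langle\ell^\pm,d\rangle=G(\ell^\pm)$, and $A\preccurlyeq^sB+d$ by (2). Theorem 2.1 yields $G(\ell)\le\langle\ell,d\rangle$ on $C^*$, that is,
$$G(\lambda_1\ell^-+\lambda_2\ell^+)\le\lambda_1G(\ell^-)+\lambda_2G(\ell^+)\quad\text{for }\lambda_1,\lambda_2\ge0 .$$
Let $\omega(\theta_0)$ and $\omega(\theta_0+\alpha)$ be the directions of $\ell^-$ and $\ell^+$. We have $G(\omega(\theta_0+t))=g_{\theta_0-\varphi,\theta_0-\psi}(t)$ and
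$$\omega(\theta_0+t)\sin\alpha=\omega(\theta_0)\sin(\alpha-t)+\omega(\theta_0+\alpha)\sin t.$$
This proves (5) for almost all $(\xi,\eta)$, and by continuity for all. □

### 3.3 A characterization of the disc

**Lemma 3.6.** *If (5) holds for some $\alpha\in(0,\pi)$, then $H$ is round.*

*Proof.* Put $\beta:=\min\{\alpha,\pi-\alpha\}$, and let $\rho:=w''+w$ in the sense of distributions.

*Step 1. We show that*
$$w(\xi)=w(\eta)\ \Rightarrow\ \rho(\xi+\cdot)=\rho(\eta+\cdot)\ \text{ on }(0,\beta). \tag{6}$$
Let $\chi(t):=|w(\xi+t)-w(\eta+t)|$. Then $\chi(0)=\chi(\pi)=0$. Adding (5) for $(\xi+\sigma,\eta+\sigma)$ and for $(\eta+\sigma,\xi+\sigma)$ gives
$$\chi(t)\sin\alpha\le\chi(\sigma)\sin(\sigma+\alpha-t)+\chi(\sigma+\alpha)\sin(t-\sigma)\quad\text{for }\sigma\le t\le\sigma+\alpha. \tag{7}$$
With $\sigma=0$ we see that $\chi/\sin$ is bounded on $(0,\alpha]$ by its value at $\alpha$. With $\sigma=\pi-\alpha$ we see that it is bounded on $[\pi-\alpha,\pi)$ by its value at $\pi-\alpha$. So it attains a maximum $M$ on $(0,\pi)$.

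Let $Z:=\{t\in[0,\pi]\mid\chi(t)=M\sin t\}$. Since the sine satisfies (7) with equality,
$$t\in Z,\quad 0\le\sigma<t<\sigma+\alpha\le\pi\quad\Rightarrow\quad\sigma,\ \sigma+\alpha\in Z. \tag{8}$$
If $t\in Z\cap[\alpha,\pi)$, then (8) gives a point of $Z$ in $(t-\alpha,t-\alpha/2)$. After finitely many steps we find a point of $Z$ in $(0,\alpha)$. Now (8) with $\sigma=0$ gives $\alpha\in Z$, and (8) with $t=\alpha$ gives $(0,\beta)\subset Z$. By continuity, $w(\xi+t)-w(\eta+t)$ is a constant multiple of $\sin t$ on $(0,\beta)$. This implies (6).

*Step 2. The function $w$ is constant.* Suppose not, and let $\zeta\in\mathbb R$ be arbitrary. Choose a component $(\xi,\eta)$ of the open set $\{w\ne w(\zeta)\}$. It is bounded by periodicity, and $w(\xi)=w(\eta)=w(\zeta)$.

For $0<\delta<\min\{\beta,\eta-\xi\}$, the function
$$\tau\mapsto w(\xi+\delta-\tau)-w(\eta-\tau)$$
has opposite signs at $0$ and at $\delta$. It therefore has a zero in $(0,\delta)$. Applying (6) at this zero and at $(\xi,\eta)$ gives
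$$\rho(\xi+\delta+\cdot)=\rho(\eta+\cdot)=\rho(\xi+\cdot)\quad\text{on }(0,\beta-\delta).$$
Taking difference quotients as $\delta\to0$, we obtain $\rho'=0$ on $(\xi,\xi+\beta)$. By (6), also $\rho'=0$ on $(\zeta,\zeta+\beta)$. As $\zeta$ was arbitrary, $\rho$ is constant. Thus $w$ is a linear combination of $1$, $\cos$, and $\sin$. Being $\pi$-periodic, it is constant, a contradiction.

*Step 3.* We now have $w\equiv r$ for some $r\geq0$, and so $g_{\eta,\xi}=-g_{\xi,\eta}$. Hence (5) holds with equality. Thus $o(\xi+\cdot)-o(\eta+\cdot)$ is a linear combination of $\cos$ and $\sin$ on $(0,\alpha)$ for all $\xi,\eta$. The distribution $o''+o$ is therefore translation invariant, and hence constant. Since $o(\cdot+\pi)=-o$, it vanishes. It follows that $h(\theta)=r+\langle c,\omega(\theta)\rangle$ for some $c\in\mathbb R^2$, which means $\operatorname{conv}H=c+\mathcal B(r)$. □

### 3.4 The classification

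We return to arbitrary $m\ge2$.

**Lemma 3.7.** *(i) If $H$ is nonempty, compact, and not round, then $\mathcal M(H)$ is rich for all three relations.*

*(ii) If $H,H'$ are round with different radii, then $\mathcal M(H)\cup\mathcal M(H')$ is rich for $\preccurlyeq^l$ and for $\preccurlyeq^u$.*

*Proof.* First let $m=2$, with the coordinates used above. Negation is then a rotation. By (1), replacing each pair $(A_i,B_i)$ by $(-B_i,-A_i)$ shows that a motion invariant family is rich for $\preccurlyeq^l$ if and only if it is rich for $\preccurlyeq^u$.

In case (i), Lemmas 3.5 and 3.6 give richness for $\preccurlyeq^s$. Every $2n$-crown for $\preccurlyeq^s$ contains an $n$-crown with the same margin for $\preccurlyeq^l$ or for $\preccurlyeq^u$. The replacement above converts one kind into the other, and (i) follows.

In case (ii), center both sets at $0$ and let the radius of $H$ exceed that of $H'$ by $r>0$. By Lemma 2.2, $H\preccurlyeq^lH'+d$ if and only if $d\in\mathcal B(r)+C$. So $\Phi^l_{H,H'}(x)=-\sqrt{r^2-x^2}$ near $0$. Hence $\Sigma(\Phi^l_{H,H'})$ contains an interval, and Lemma 3.2 applies.

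Now let $m\ge3$. Choose a face $E$ of $C$ of dimension $m-2$. It lies in exactly two facets, say those with the normals $\ell^1,\ell^2$. Let $P$ be the orthogonal projection onto $V:=\operatorname{span}\{\ell^1,\ell^2\}$, and order $V$ by
$$C_V:=\{y\in V\mid\langle\ell^1,y\rangle\ge0,\ \langle\ell^2,y\rangle\ge0\}.$$
This cone is pointed and has $Pe$ in its interior. The projections of the members of our family form a motion invariant family in $V$. In case (ii) it contains round sets of different radii.

In case (i) it contains a set which is not round. Otherwise all two-dimensional projections of $\operatorname{conv}H$ would be discs. The width of $H$ would then be constant on every great circle, and so equal to a single number $2r$. The function $\ell\mapsto\max_H\ell-r\|\ell\|$ would be linear on every two-dimensional subspace, and hence linear. So $H$ would be round.

The planar case now gives uniformly bounded $n$-crowns $(PA_i,PB_i)$ with margin $\varepsilon=\gamma/n^2$. After translations along $V^\perp$, the sets $A_i,B_i$ are also bounded independently of $n$. Let $e^0$ lie in the relative interior of $E$. Then $Pe^0=0$ and $\langle\ell^q,e^0\rangle>0$ for $q\ge3$. For a large $t$, independent of $n$, and all $a\in A_i$ and $b\in B_j$, we therefore have
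$$b+te^0-a\pm\varepsilon e\in C\ \Leftrightarrow\ P(b-a\pm\varepsilon e)\in C_V .$$
Thus the pairs $(A_i,B_i+te^0)$ form an $n$-crown with margin $\varepsilon$. □

We arrive at our main result.

**Theorem 3.8.** *Let $m\ge2$, and let $C\subset\mathbb R^m$ be a pointed polyhedral cone with nonempty interior and $k$ facets. Let $\mathcal A$ be a motion invariant family of nonempty compact sets, and let $\star\in\{l,u,s\}$.*

*(i) If all members are round and have the same radius, then $N^\star(\mathcal A,\varepsilon)=k$ for all sufficiently small $\varepsilon\ge0$.*

*(ii) If all members are round, at least two radii occur, and $\star=s$, then $N^s(\mathcal A,\varepsilon)=2k$ for all sufficiently small $\varepsilon\ge0$.*

*(iii) In all other cases there are $R,c>0$ such that*
$$N^\star(\mathcal A_R,\varepsilon)\ge c\,\varepsilon^{-1/2}\quad\text{for all }\varepsilon>0.$$
*In particular $N^\star(\mathcal A,0)=\infty$.*

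*Proof.* In case (iii) the family is rich by Lemma 3.7. Lemma 2.4 gives
$$N^\star(\mathcal A_R,\varepsilon)\ge\max\{1,\lfloor\sqrt{\gamma/\varepsilon}\rfloor\}\ge\tfrac12\sqrt{\gamma/\varepsilon}.$$

The upper bounds in (i) and (ii) follow from Lemma 2.2. For a round set with center $y$ and radius $r$, use the objectives $\langle\ell^i,y\rangle$ in case (i) and $\langle\ell^i,y\rangle\pm r$ in case (ii).

For the lower bounds choose $p^j$ in the $j$-th facet with $\langle\ell^q,p^j\rangle>2$ for all $q\ne j$. For $\lambda>0$ put $a^i:=\lambda\ell^i$ and $b^j:=\lambda(p^j+\ell^j)$. Then $b^i-a^i$ lies in the $i$-th facet. For $i\neq j$ we have $b^j-a^i\in\operatorname{int}C$, because $\langle\ell^j,\ell^i\rangle<1$.

In case (i), let $H\in\mathcal A$. For small $\varepsilon>0$ the pairs $(H+a^i,\ H+b^i-2\varepsilon e)$ form a $k$-crown with margin $\varepsilon$.

In case (ii), let $H,H'\in\mathcal A$ have center $0$ and radii $r\ne r'$. Choose $\lambda$ so large that $\langle\ell^q,b^j-a^i\rangle\ge|r-r'|$ for all $q$ and all $i\ne j$. Choose $\varepsilon>0$ with $2\varepsilon\langle\ell^i,e\rangle<|r-r'|$ for all $i$. By Lemma 2.2, the pairs
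$$(H+a^i,\ H'+b^i+\varepsilon e)\quad\text{and}\quad(H'+a^i,\ H+b^i+\varepsilon e),\qquad i=1,\dots,k,$$
form a $2k$-crown with margin $\varepsilon$. Lemma 2.4 completes the proof. □

### 3.5 Sharpness of the exponent

For the matching upper bound we use Dudley's idea [1] of approximating a convex set through its nearest points to a net on a surrounding surface.

**Theorem 3.9.** *In case (iii) of Theorem 3.8, assume that all members of $\mathcal A$ are segments, or that $m=2$ and all members are convex. Then, for every sufficiently large fixed $R$,*
$$N^\star(\mathcal A_R,\varepsilon)=\Theta(\varepsilon^{-1/2})\quad\text{as }\varepsilon\to0.$$

*Proof.* Only the upper bound remains to be shown, and it will hold for any uniformly bounded family of such sets. By (1), and by combining objectives, it suffices to treat $\preccurlyeq^l$.

First let $C=\mathbb R^2_+$ and $e=(1,1)$. Divide the boundary of $[-2R,2R]^2$ into $O(\varepsilon^{-1/2})$ straight pieces of length at most $\eta:=2\sqrt{R\varepsilon}$. Let $v(A)$ consist of the values of
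$$\delta_A(p):=\operatorname{dist}(p,A+C)^2$$
at the endpoints of the pieces. Clearly $A\preccurlyeq^lB$ implies $v(A)\le v(B)$.

Conversely let $v(A)\le v(B)$. The squared distance to a closed convex set has a $2$-Lipschitz gradient. Linear interpolation therefore gives $\delta_A-\delta_B\le\eta^2/2$ on the whole boundary of the square.

Let $\ell\in\mathbb R^2_+$ be a unit vector with $\Delta:=\min_A\ell-\min_B\ell>0$, and let $b$ minimize $\ell$ on $B$. For some $t\ge R$ the point $p:=b-t\ell$ lies on the boundary of the square. Then $\delta_B(p)\le t^2$ and $\delta_A(p)\ge(t+\Delta)^2$, so $\Delta\le\eta^2/(4R)=\varepsilon$. As $\langle\ell,e\rangle\ge1$, Theorem 2.1 gives $A\preccurlyeq^lB+\varepsilon e$.

For a general cone put
$$L_{ij}y:=\left(\frac{\langle\ell^i,y\rangle}{\langle\ell^i,e\rangle},\frac{\langle\ell^j,y\rangle}{\langle\ell^j,e\rangle}\right),\qquad i<j.$$
Then $A\preccurlyeq^lB$ if and only if $L_{ij}B\subset L_{ij}A+\mathbb R^2_+$ for all $i<j$. For $m=2$ this is a change of coordinates. If $A$ is a segment, it holds because the subsegments $\{a\in A\mid\langle\ell^i,a\rangle\le\langle\ell^i,b\rangle\}$ have a common point as soon as any two of them do. Since $L_{ij}e=(1,1)$, combining the planar reductions of the sets $L_{ij}A$ gives the required bound. □

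## 4 Implications for set-valued test instances

The instances $F(x)=f(x)+H$ of [3] are vector optimization problems for every nonempty compact $H$. One additional variable for the orientation is enough to leave the class of reducible problems.

**Corollary 4.1.** *Let $C=\mathbb R^2_+$ and $\star\in\{l,u,s\}$. Let $H\subset\mathbb R^2$ be nonempty, compact, and not round, and define*
$$F(x):=(x_1,x_2)+Q_{x_3}H\quad\text{on}\quad S:=[-R,R]^2\times[0,2\pi].$$
*If $R$ is sufficiently large, then for every $N\ge1$ there is a set $S_N\subset S$ of at most $2N+2$ points with the following property. For every $f\colon S_N\to\mathbb R^N$, the efficient solutions of $f$ and the minimal solutions of $F$ differ on some two-element subset of $S_N$.*

*Proof.* Lemma 3.7 (i) provides $(N+1)$-crowns in $\mathcal M(H)$ whose translation vectors are bounded independently of $N$. Choose one preimage under $F$ for each set of the crown and apply Lemma 2.4 (ii). □

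This applies to every noncircular ellipse, however small its eccentricity, and to the fourteen points on a circle in [3, Example 3.1]. In contrast, stretching along the coordinate axes preserves reducibility for every shape.

**Lemma 4.2.** *Let $C=\mathbb R^m_+$ and let $H$ be nonempty and compact. Consider the sets $c+\Lambda H$, where $c\in\mathbb R^m$ and $\Lambda$ is a nonnegative diagonal matrix. On this family the $2m$ coordinate minima and maxima form a $0$-reduction of $\preccurlyeq^s$.*

*Proof.* These objectives are monotone by Theorem 2.1. Suppose that their values at $c+\Lambda H$ are at most those at $c'+\Lambda'H$. For each $i$, the affine function $t\mapsto c_i'-c_i+(\Lambda'_{ii}-\Lambda_{ii})t$ is then nonnegative at $\min_{y\in H}y_i$ and at $\max_{y\in H}y_i$. Hence $c+\Lambda y\le c'+\Lambda'y$ for all $y\in H$, which gives $c+\Lambda H\preccurlyeq^sc'+\Lambda'H$. □

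**Example 4.3.** Let $C=\mathbb R^2_+$, and let $H$ be the segment from $(0,0)$ to $(1,-1)$. The matrices $\Lambda=\operatorname{diag}(\cos t,\sin t)$ with $t\in[0,\pi/2]$ produce a unit segment which turns through a right angle. By Lemma 4.2, four objectives describe $\preccurlyeq^s$ exactly on all translates of these segments. If the segment may turn completely, then by Theorem 3.9 the number of objectives needed in a sufficiently large ball is of order $\varepsilon^{-1/2}$. Thus the invariance under all rotations in Theorem 3.8 cannot be replaced by a small range of orientations.
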